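# On the Memory Complexity of Collision-Based Uniformity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state machines that observe an unlimited i.i.d. stream from a distribution over $[n]$ and must decide whether it is uniform or $\varepsilon$-far from uniform in total variation. Berg, Ordentlich and Shayevitz showed that $O(n\log n/\varepsilon)$ states suffice and that $\Omega(n+1/\varepsilon)$ are necessary. Their collision-based machine has $O(n^2/\varepsilon^2)$ states, and they argued that counting collisions is the wrong way to save memory. We determine the memory complexity of all *collision testers*, meaning machines whose decision depends only on which samples are equal. For a fixed error probability $\delta\le1/3$ and $1/n\le\varepsilon\le1/16$, deterministic collision testers need $\Theta(n\log n/\varepsilon)$ states. Randomized machines that are collision testers for every outcome of their coins need $\Theta(n/\varepsilon)$. If such a machine may also see which of $n/b$ blocks of size $b\ge4$ contains each sample, the answer becomes $\Theta(n+\sqrt{nb}/\varepsilon)$. Thus collisions alone attain the known upper bound, cannot improve on it deterministically in this range, and can be polynomially worse than machines that use the labels of the symbols.

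## 1. Introduction

Uniformity is unaffected by renaming the symbols, and the classical uniformity testers respect this symmetry: they only check which samples coincide. When samples are the scarce resource, this costs nothing, since any tester can be preceded by a random permutation of the alphabet. Storing that permutation multiplies the number of states by $n!$, so the argument does not apply when memory is scarce.

Berg, Ordentlich and Shayevitz [BOS22] studied the number of states needed when samples are unlimited. They gave a collision-based tester with $O(n^2/\varepsilon^2)$ states, and a deterministic tester with $O(n\log n/\varepsilon)$ states that compares the symbol $1$ with each other symbol in turn. They also proved a lower bound of $\Omega(n+1/\varepsilon)$. They concluded that memory-optimal testers do not count collisions, but gave no lower bound for collision-based machines in general. We prove such bounds, together with matching constructions.

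We first define the problem. Let $X_1,X_2,\ldots$ be i.i.d. from $p$ over $[n]$, where $n\ge 2$, and let $u$ be the uniform distribution. An $S$-state machine evolves by
$$M_0=s_0,\qquad M_t=f(M_{t-1},X_t,U_t)\in[S],$$
and its decision at time $t$ is $d(M_t)\in\{\mathcal H_0,\mathcal H_1\}$. The coins $U_t$ are i.i.d. on a finite set and independent of the samples. A deterministic machine has no coins. The acceptance probability is
$$a(p)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\nolimits_p\big(d(M_t)=\mathcal H_0\big).$$
The machine is an *$(\varepsilon,\delta)$-tester* if $a(u)\ge1-\delta$, and $a(p)\le\delta$ whenever $d_{\mathsf{TV}}(p,u)>\varepsilon$.

Let $G$ be a group of permutations of $[n]$. A machine is *$G$-invariant* if, for every $\sigma\in G$, every input $x_1,\ldots,x_t$ and every fixed outcome of the coins, it makes the same decision on $x_1,\ldots,x_t$ as on $\sigma x_1,\ldots,\sigma x_t$. A *collision tester* is a tester invariant under the full group $\mathrm{Sym}(n)$. The definition constrains only the decisions. Such a machine may store several samples, and may use collisions of any order and the times at which they occur.

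We write $S^{\det}_G$ and $S^{\rm rand}_G$ for the least number of states of a deterministic and of a randomized $G$-invariant $(\varepsilon,\delta)$-tester. Theorems 1–3 assume
$$0<\varepsilon\le\tfrac1{16},\qquad 0<\delta\le\tfrac13,\qquad L\triangleq\log(1/\delta).$$

**Theorem 1.** *If $L\le2^{n/4}$, then, with absolute constants,*
$$S^{\det}_{\mathrm{Sym}(n)}=\Theta\left(\frac{nL}{\varepsilon}+\frac{nL\log n}{\varepsilon+1/n}\right).$$

For fixed $\delta$ and $\varepsilon\ge1/n$ this is $\Theta(n\log n/\varepsilon)$. The upper bound of [BOS22], which was obtained by abandoning collisions, is therefore the best that deterministic collision testers can do in this range.

Coins remove the logarithm. The product $n/\varepsilon$ remains, and is already forced by invariance under the single shift $i\mapsto i+1 \pmod n$.

**Theorem 2.** *If $G$ contains a transitive abelian subgroup, and in particular if $G=\mathrm{Sym}(n)$, then, with absolute constants,*
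$$S^{\rm rand}_G=\Theta\left(\frac{nL}{\varepsilon}\right).$$

Our third result shows how memory decreases as the symmetry is broken. For $b$ dividing $n$, split $[n]$ into blocks of size $b$, and let $G_b$ consist of the permutations that map every block to itself. A $G_b$-invariant tester sees the collisions and the block of each sample.

**Theorem 3.** *For fixed $\delta$ and every divisor $b\ge4$ of $n$,*
$$S^{\rm rand}_{G_b}=\Theta\left(n+\frac{\sqrt{nb}}{\varepsilon}\right).$$
*If $b<n$, the same holds for $S^{\det}_{G_b}$.*

For example, take $\varepsilon=n^{-1/2}$. Collision testers need $\Theta(n^{3/2}\log n)$ states, or $\Theta(n^{3/2})$ with coins, while blocks of size $4$ allow a deterministic tester with $O(n)$ states.

Deterministic collision testers are suboptimal even for testing the collision probability itself. It is noted in [BOS22] that $O(n\log n/\varepsilon)$ states suffice for the following problem.

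**Corollary 4.** *Fix $\delta\le1/3$ and let $n^{-1/2}\le\varepsilon\le1/4$. Deterministic $\mathrm{Sym}(n)$-invariant machines need $\Theta(n\log n/\varepsilon^2)$ states to test $\|p\|_2^2=1/n$ against $\|p\|_2^2>(1+\varepsilon^2)/n$ with error $\delta$.*

Our lower bounds concern invariant machines only. For randomized machines, we leave open whether they hold under the weaker requirement that only the *probability* of each decision be invariant. As in [BOS22], samples are free, and our testers may wait a very long time.

## 2. Related work

Hellman and Cover [HC70] solved simple binary hypothesis testing for randomized time-invariant machines. The cost of determinism in that problem was studied in [HC71, BOS20]. Our constructions use the idea behind the run-detecting machine of [BOS20, BOS22], which waits to see which of two rare events happens first. The use of the Markov chain tree theorem for finite-memory lower bounds is due to Leighton and Rivest [LR86].

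Collision-based uniformity testing goes back to Goldreich and Ron [GR00] and Paninski [Pan08]. Trade-offs between samples and bits of memory appear in [DGKR19, CY23, LL25]. For the number of states with unlimited samples, the best published bounds we know are those of [BOS22]; see also the survey [BOS24]. One stage of our tester compares two norms of $p$, an idea that Batu and Canonne [BC17] used for generalized uniformity testing.

Symmetry is known to be costly in other models. Yannakakis [Yan91] bounded the size of symmetric linear programs using the structure of small-index subgroups of $\mathrm{Sym}(n)$, and we borrow that step. Group actions on minimal automata, and their relation to registers, are standard in the theory of nominal automata [BKL14]. Magniez and Zur [MZ26] recently proved time–space lower bounds for quantum collision finding under label symmetry, and also pointed out the space cost of symmetrization. Our notion of invariance for randomized machines is called pointwise label invariance in [BBE+26].

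## 3. Preliminaries

### 3.1 Notations

Logarithms are natural unless a base is shown. We write $u_m$ for the uniform distribution on $[m]$, and $P_i(v,v')$ for the probability of moving from state $v$ to state $v'$ on the symbol $i$. For a distribution $q$ on $[r]$ and any real $c$, we have $r|c-1/r|\le\sum_j|q_j-c|$, and hence
$$d_{\mathsf{TV}}(q,u_r)\le\sum_j|q_j-c|.\tag{1}$$

### 3.2 From invariance to a group action

**Lemma 5.** *For every $G$-invariant machine there is a machine with the same decisions and no more states, on whose states $G$ acts so that*
$$\sigma s_0=s_0,\qquad d(\sigma v)=d(v),\qquad P_{\sigma i}(\sigma v,\sigma v')=P_i(v,v').\tag{2}$$
*It is deterministic if the original machine is.*

*Proof.* View the machine as a deterministic automaton that reads (sample, coin) pairs, and let $D(w)$ be its decision on the word $w$. Delete the unreachable states, and merge states that give equal decisions on all continuations.

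If $w$ leads to $v$, let $\sigma v$ be the state reached by $\sigma w$, where $\sigma$ acts on the samples only. This is well defined: if $w$ and $w'$ lead to the same state, then for every word $z$,
$$D\big((\sigma w)z\big)=D\big(w(\sigma^{-1}z)\big)=D\big(w'(\sigma^{-1}z)\big)=D\big((\sigma w')z\big).$$
It is a group action, and (2) follows from its definition. ∎

### 3.3 Markov chains and forests

We represent a finite Markov chain by a directed graph, possibly with parallel arcs, weighted by transition probabilities. A *forest rooted at* a vertex set $W$ is a choice of one outgoing arc for each vertex outside $W$ that creates no loop or cycle. Its weight is the product of the weights of its arcs.

**Lemma 6** (Markov chain tree theorem; [LR86], see also [CA02]).

1. *In an irreducible chain, the stationary probability of $v$ is proportional to the total weight of the forests rooted at $\{v\}$.*
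2. *Suppose $W$ is reachable from every vertex. Draw a forest rooted at $W$ with probability proportional to its weight. The root reached from $s$ in this forest has the same law as the first vertex of $W$ visited by the chain started at $s$.*

To handle reducible machines we will use the *stopped chain*. Before each step, with probability $\lambda\in(0,1)$, it moves to one of two absorbing states according to the current decision. It is absorbed at $\mathcal H_0$ with probability
$$a_\lambda(p)=\lambda\sum_{t\ge0}(1-\lambda)^t\Pr\nolimits_p\big(d(M_t)=\mathcal H_0\big).$$
Cesàro convergence implies Abel convergence, so $a_\lambda(p)\to a(p)$ as $\lambda\to0$, for each $p$.

## 4. Upper Bound

The probability of a pairwise collision may exceed its uniform value by a factor of only $1+O(\varepsilon^2)$. A run of order $1/\varepsilon$ equal samples gains a constant factor, and detecting it still requires storing just one symbol. The following lemma, proved in the appendix, quantifies this.

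**Lemma 7.** *Let $Y\ge0$ satisfy $\mathbb EY=1$ and $\mathbb E(Y-1)_+=\eta$. For every integer $k\ge1$,*
$$\mathbb EY^k\ge\max\left\{(1+\eta)^k-1,\ 1+\tbinom k2\eta^2\right\}.$$

A *trial* is a sub-machine that reads new samples and then succeeds or fails. For degenerate $p$ it may never end. The *race* of two trials $T_0,T_1$ runs $T_1,T_0,T_1,\ldots$ until one succeeds, and *passes* if that one is $T_0$. Its number of states is the sum of those of the trials. Let $A_0,A_1$ be their success probabilities.

**Lemma 8.** *A race never passes if $A_0=0$, and passes with probability at most $A_0/A_1$ if $A_1>0$. If both trials end almost surely and $A_0>0$, it passes with probability at least $1-A_1/A_0$.*

*Proof.* The $i$-th execution of $T_0$ takes place with probability at most $(1-A_1)^{i-1}$. Summing over $i$ gives the first claim. In the same way, $T_1$ wins with probability at most $A_1/A_0$, which gives the second. ∎

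Each of our testers runs one or two races in sequence. If all pass, it enters an absorbing state labeled $\mathcal H_0$. If some $T_1$ succeeds, it enters a second absorbing state. Every state except the accepting one is labeled $\mathcal H_1$.

Let $B$ be the power of two in $[2/\delta,4/\delta)$. Under $u$, every race below has trials that end almost surely, and has $A_1/A_0\le1/B$. Hence $a(u)\ge1-\delta$. It remains to show that each alternative $p$ has $A_0=0$ or $A_1/A_0\ge B$ in some race.

### 4.1 Proof of the upper bounds in Theorems 1 and 2 and Corollary 4

We use three trials.

- $\mathsf{RUN}(k)$ succeeds if the next $k+1$ samples are equal. It has $O(kn)$ states and success probability $\sum_ip_i^{k+1}$.
- $\mathsf{PAIRS}(k)$ succeeds if $k$ consecutive copies of $\mathsf{RUN}(1)$ succeed. It has $O(kn)$ states and success probability $\|p\|_2^{2k}$.
- $\mathsf{BITS}(c)$ succeeds if $c$ fair bits all equal $1$. With coins it has $O(c)$ states.

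A deterministic machine obtains a fair bit by von Neumann's method [vN51]. It executes $\mathsf{RUN}(1)$ twice, repeats this until the two outcomes differ, and returns the first of them. Then $\mathsf{BITS}(c)$ has $O(cn)$ states. It succeeds with probability $2^{-c}$ unless $p$ is a point mass, in which case it never ends.

These trials use the samples only through equality tests, so machines built from them are $\mathrm{Sym}(n)$-invariant.

**First race.** Given an accuracy $\varepsilon_1\le1$, let $k=O(L/\varepsilon_1)$ be the least integer with $(1+\varepsilon_1)^k\ge2B^2+1$. Since $n^k\ge2B$, there is an integer $1\le c\le k\log_2n$ with
$$Bn^{-k}\le2^{-c}<2Bn^{-k}.\tag{3}$$
Take $T_0=\mathsf{BITS}(c)$ and $T_1=\mathsf{RUN}(k)$.

Let $Y=np_I$ with $I$ uniform. Then $A_1=n^{-k}\,\mathbb EY^{k+1}$ and $\mathbb E(Y-1)_+=d_{\mathsf{TV}}(p,u)$. Under $u$ we have $A_1/A_0\le1/B$. If $d_{\mathsf{TV}}(p,u)>\varepsilon_1$, Lemma 7 gives $A_1\ge2B^2n^{-k}\ge BA_0$.

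With coins, take $\varepsilon_1=\varepsilon$. The machine has $O(kn+c)=O(nL/\varepsilon)$ states, as required in Theorem 2.

Without coins, take $\varepsilon_1=\max\{\varepsilon,\frac1{4n}\}$. The race has
$$O(kn\log n)=O\left(\frac{nL\log n}{\varepsilon+1/n}\right)$$
states. If $\varepsilon\ge\frac1{4n}$ we are done. Otherwise we add a second race for the distributions with $\varepsilon<d_{\mathsf{TV}}(p,u)\le\frac1{4n}$.

**Second race.** Generating the probability $n^{-k}$ from fair bits is expensive, so we replace $1/n$ by $C=\|p\|_2^2$. Let $k=O(L/\varepsilon)$ satisfy $(1+0.3\varepsilon)^k\ge B^2+1$. Take $T_0=\mathsf{PAIRS}(k)$, and let $T_1$ succeed if $\mathsf{RUN}(k)$ and then $\mathsf{BITS}(\log_2B)$ both succeed. For $p$ of full support,
$$A_1/A_0=\mathbb EY^k/B,\qquad\text{where } Y=p_I/C \text{ and } I\sim p.$$
Here $\mathbb EY=1$, and the ratio equals $1/B$ under $u$.

For the remaining alternatives, all the $p_i$, and hence $C$, lie in $[\frac3{4n},\frac5{4n}]$. By (1),
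$$\mathbb E(Y-1)_+=\frac12\sum_i\frac{p_i}C\,|p_i-C|\ge\frac3{10}\sum_i|p_i-C|>0.3\varepsilon.$$
Lemma 7 gives $A_1/A_0\ge B$. This race has $O(nL/\varepsilon)$ states, which completes the upper bound in Theorem 1.

For Corollary 4, choose $k=O(1/\varepsilon^2)$ with $(1+\varepsilon^2)^k\ge2B^2$, and choose $c$ as in (3). Race $T_0=\mathsf{BITS}(c)$ against $T_1=\mathsf{PAIRS}(k)$. Then $A_1=n^{-k}$ under $u$, and $A_1\ge2B^2n^{-k}$ under the alternative. The machine has $O(n\log n/\varepsilon^2)$ states. ∎

### 4.2 Proof of the upper bound in Theorem 3

The case $b=n$ follows from Section 4.1, so assume there are $r=n/b\ge2$ blocks. The machine will be deterministic. Let $q_j$ be the mass of block $j$, and set
$$k=\left\lceil20B\left(1+\frac1{\varepsilon\sqrt r}\right)\right\rceil.$$
When all $q_j$ are positive, a fair bit costs only $O(1)$ states: apply von Neumann's method to the indicator of block $1$.

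**First race.** As in [BOS22], we compare a fixed reference with everything else. Here all the comparisons are multiplied within one trial.

For $j=2,\ldots,r$ in turn, a trial examines the next $2k$ samples that fall in block $1$ or block $j$. The trial $T_0$ succeeds if, for every $j$, these samples alternate between the two blocks. The trial $T_1$ succeeds if, for every $j$, they all lie in one block, and $\mathsf{BITS}(\log_2B)$ then succeeds.

If some $q_j=0$, then $A_0=0$. Assume from now on that all $q_j>0$, and put $z_j=\log(q_j/q_1)$. Then
$$\frac{A_1}{A_0}=\frac1B\prod_{j\ge2}\frac{q_j^{2k}+q_1^{2k}}{2q_j^kq_1^k}=\frac1B\prod_{j\ge2}\cosh(kz_j).$$
This equals $1/B$ under $u$, and is always at least $k^2\|z\|_2^2/(2B)$.

Suppose $d_{\mathsf{TV}}(q,u_r)>\varepsilon/2$. If $\|z\|_2\le1$, then $q_1\le e/r$, and so $|q_j-q_1|\le5|z_j|/r$. Now (1) gives $\varepsilon/2<5\|z\|_2/\sqrt r$. Hence in all cases $\|z\|_2\ge\min\{1,\varepsilon\sqrt r/10\}\ge2B/k$, and $A_1/A_0\ge B$.

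**Second race.** The trial $T_1$ succeeds if, for $j=1,\ldots,r$ in turn, the next $k+1$ samples that fall in block $j$ are equal. Let $T_0=\mathsf{BITS}(c)$, where $Bb^{-kr}\le2^{-c}<2Bb^{-kr}$. Thus $1\le c\le kr\log_2b\le kn$. Under $u$ we have $A_1=b^{-kr}\le A_0/B$.

Let $\varepsilon_j$ be the distance from uniform of $p$ conditioned on block $j$. By the triangle inequality,
$$d_{\mathsf{TV}}(p,u)\le d_{\mathsf{TV}}(q,u_r)+\frac1r\sum_j\varepsilon_j.$$
An alternative not handled by the first race therefore has $\sum_j\varepsilon_j^2\ge r\varepsilon^2/4$. Applying Lemma 7 within each block gives
$$A_1\ge b^{-kr}\prod_j\left(1+\frac{k^2\varepsilon_j^2}2\right)\ge b^{-kr}\,\frac{k^2r\varepsilon^2}8\ge BA_0.$$

The machine uses only equality tests and block indices, so it is $G_b$-invariant. For fixed $\delta$ it has $O(kn)=O(n+\sqrt{nb}/\varepsilon)$ states. ∎

## 5. Lower Bound

By Lemma 5 we may assume that (2) holds. In each proof we group the states into orbits, and find an alternative $p$ for which $a(u)/a(p)$ is small unless $S$ is large. Since $\delta\le1/3$, a tester must satisfy
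$$a(u)\ge\frac{1-\delta}\delta\,a(p)\ge e^{L/2}a(p).\tag{4}$$

Section 5.1 proves the lower bound in Theorem 2, and hence the first term in Theorem 1. Section 5.2 proves the second term in Theorem 1 and the lower bound in Corollary 4. Section 5.3 treats Theorem 3.

### 5.1 Proof of the $\Omega(nL/\varepsilon)$ bound

We may assume that $G$ is itself abelian and transitive. It then acts regularly, so we identify $[n]$ with $G$.

The states in an orbit $O$ share a stabilizer $H_O$, and exactly $|G/H_O|=|O|$ characters of $G$ are trivial on $H_O$. By averaging, some nontrivial character $\chi$ is trivial on $H_O$ for only $K\le S/(n-1)$ orbits. Call these orbits *sensitive*. Set $x=5\varepsilon$ and
$$p_i=\frac{1+x\operatorname{Re}\chi(i)}n.$$
The average of $|\operatorname{Re}\chi|$ is at least that of $(\operatorname{Re}\chi)^2$, which is at least $1/2$. Thus $d_{\mathsf{TV}}(p,u)\ge x/4>\varepsilon$.

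By (2), the probability under $u$ of moving from $v\in O$ into an orbit $O'$ is a number $Q(O,O')$ that does not depend on $v$. Also by (2), the function $i\mapsto P_i(v,O')$ is constant on the cosets of $H_O$. If $O$ is not sensitive, then $\chi$ sums to zero on each coset, so the transition probability under $p$ is still $Q(O,O')$. If $O$ is sensitive, it lies between $(1-x)Q(O,O')$ and $(1+x)Q(O,O')$.

Under $p$ the orbit process need not be Markov, so we average within orbits. Let $g(v)$ be the expected number of visits to $v$ in the stopped chain under $p$, and let $g(O)=\sum_{v\in O}g(v)$. Let $\bar Q(O,O')$ be the $g$-weighted average, over $v\in O$, of the transition probability from $v$ into $O'$ under $p$. If $g(O)=0$, set $\bar Q(O,\cdot)=Q(O,\cdot)$. Then
$$g(O')=\mathbf 1\{s_0\in O'\}+(1-\lambda)\sum_Og(O)\bar Q(O,O').$$
This linear system has a unique solution. Hence $a_\lambda(p)$ is the acceptance probability of the stopped chain with matrix $\bar Q$, while $a_\lambda(u)$ is that of the stopped chain with matrix $Q$.

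The two matrices differ in at most $K$ rows. Passing from $Q$ to $\bar Q$ therefore multiplies each forest weight by a factor in $[(1-x)^K,(1+x)^K]$. Applying Lemma 6(2) and letting $\lambda\to0$, we get
$$a(p)\ge\left(\frac{1-x}{1+x}\right)^Ka(u)\ge e^{-11\varepsilon K}a(u).$$
By (4), $S\ge(n-1)K\ge(n-1)L/(22\varepsilon)$. ∎

### 5.2 Proof of the $\Omega\big(nL\log n/(\varepsilon+1/n)\big)$ bound for deterministic machines

The hard alternative is now uniform on a slightly smaller set $[m]$. Replacing $m$ by $n$ essentially raises every forest weight to the power $\log n/\log m$. This power is so close to $1$ that it matters only if there are very many forests. We show that each additional binary choice in a forest costs $n$ states.

**Proposition 9.** *Let $n\ge100$, $\varepsilon\le1/16$, $\delta\le1/3$ and $m=n-\lfloor\varepsilon n\rfloor-1$. A deterministic $\mathrm{Sym}(n)$-invariant machine with $a(u)\ge1-\delta$ and $a(u_m)\le\delta$ has*
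$$S\ge\min\left\{\binom n{\lfloor n/4\rfloor},\ \frac{nL\log n}{20(\varepsilon+1/n)}\right\}.$$

We first deduce the stated results. If $n\ge100$ and $L\le2^{n/4}$, the second entry of the minimum is at most $n^22^{n/4}(\log n)/20\le4^{\lfloor n/4\rfloor}$, so it is the smaller one. Since $d_{\mathsf{TV}}(u_m,u)=1-m/n>\varepsilon$, Theorem 1 follows for $n\ge100$. For $n<100$ it follows from Section 5.1.

For Corollary 4, apply the proposition with $\varepsilon^2$ in place of $\varepsilon$, and note that $\|u_m\|_2^2=1/m>(1+\varepsilon^2)/n$. For fixed $\delta$ this omits only finitely many $n$, for which $n\log n/\varepsilon^2$ is bounded.

The proof of the proposition uses the following classical fact. The exceptional cases of the cited theorem do not arise in this range.

**Lemma 10** ([DM96, Theorem 5.2B]). *Let $n\ge100$ and $1\le k\le n/4$. If $H\le\mathrm{Sym}(n)$ has index less than $\binom nk$, then there is a set $\Delta\subseteq[n]$ with $|\Delta|<k$ such that $H$ maps $\Delta$ to itself and contains every even permutation that fixes $\Delta$ pointwise.*

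Assume that $S<\binom n{\lfloor n/4\rfloor}$. The stabilizer of a state $v$ has index at most $S$, so Lemma 10 provides a set $\Delta_v$ of size less than $n/4$. We think of it as the set of symbols stored in $v$.

The complement of $\Delta_v$ is the only orbit of the stabilizer on $[n]$ with more than $n/2$ points. Consequently $\Delta_{\sigma v}=\sigma\Delta_v$ and $\Delta_{s_0}=\emptyset$. In particular, $\ell_O=|\Delta_v|$ depends only on the orbit $O$ of $v$.

**Lemma 11.** *The following hold.*

1. *$\Delta_{f(v,i)}\subseteq\Delta_v\cup\{i\}$ for all $v$ and $i$.*
2. *For each $v$, the states $f(v,i)$ with $i\notin\Delta_v$ lie in a single orbit.*
3. *$R\triangleq\sum_O\ell_O\le S/n$.*

*Proof.* The even permutations that fix $\Delta_v\cup\{i\}$ pointwise fix $v$ and $i$, and hence fix $f(v,i)$. They act transitively on the remaining symbols, of which there are more than $n/2$. These symbols therefore lie outside $\Delta_{f(v,i)}$, which proves item 1.

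Item 2 holds because the stabilizer of $v$ is transitive on $[n]\setminus\Delta_v$.

For item 3, the map $v\mapsto\Delta_v$ sends $O$ onto the sets of size $\ell_O$. Hence $|O|\ge\binom n{\ell_O}\ge n\ell_O$, and we sum over $O$. ∎

*Proof of Proposition 9.* We build a directed graph on the orbits. For an orbit $O$, choose $v\in O$. For each $i\in\Delta_v$, draw a *repeat arc* from $O$ to the orbit of $f(v,i)$. Also draw one *fresh arc* to the orbit given by Lemma 11(2). By (2), the graph does not depend on the choice of $v$.

Let the samples come from $u_z$, where $z\in\{m,n\}$. By Lemma 11(1), $\Delta_{M_t}\subseteq[z]$ at all times. The orbit of $M_t$ is therefore a Markov chain on this graph. Each repeat arc has probability $1/z$, and the fresh arc out of $O$ has probability $(z-\ell_O)/z$. Since $m\ge0.9n$, all these probabilities are positive, so the two chains have the same recurrent classes.

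Among forests with a given number of arcs, the weight of $F$ is proportional to
$$w_z(F)=\prod_{O:\ F\text{ uses the fresh arc of }O}(z-\ell_O).$$
Put
$$\rho=\frac{\log n}{\log m},\qquad\tau=\frac{\varepsilon+1/n}{\log n}.$$
From $n-m\le\tau n\log n$, $m\ge0.9n$ and $n\ge100$, we get $0<\rho-1\le2\tau$.

The function $h(y)=\log(n-y)-\rho\log(m-y)$ vanishes at $0$. For $0\le y\le n/4$,
$$0\le h'(y)=\frac{\rho-1}{m-y}+\frac{n-m}{(m-y)(n-y)}\le\frac{2\tau}{0.65n}+\frac{\tau\log n}{0.48n}\le\tau.$$
It follows that
$$(m-\ell_O)^\rho\le n-\ell_O\le e^{\tau\ell_O}(m-\ell_O)^\rho.\tag{5}$$

Let $\mathcal F$ be a family of forests with equally many arcs, all leaving vertices in a set $V$. Write $R_V=\sum_{O\in V}\ell_O$, and let $\mu_z$ be the distribution on $\mathcal F$ proportional to $w_z$. By (5),
$$\mu_n(F)\le e^{\tau R_V}\frac{\mu_m(F)^\rho}{\sum_{F'\in\mathcal F}\mu_m(F')^\rho}\le e^{\tau R_V}|\mathcal F|^{\rho-1}\mu_m(F).\tag{6}$$
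The last step uses $\mu_m(F)^\rho\le\mu_m(F)$, together with $\sum_{F'}\mu_m(F')^\rho\ge|\mathcal F|^{1-\rho}$, which holds by convexity.

The long-run probability of an orbit in a recurrent class $\mathcal C$ is the probability of absorption in $\mathcal C$, multiplied by its stationary probability within $\mathcal C$. By Lemma 6, each factor is the $\mu_z$-probability of a set of forests that does not depend on $z$.

- For absorption, $\mathcal F$ consists of the forests rooted at the set of all recurrent orbits, and $V$ is the set of transient orbits. Here $|\mathcal F|\le\prod_{O\in V}(\ell_O+1)\le2^{R_V}$.
- For the stationary law, $\mathcal F$ consists of the forests in $\mathcal C$ with a single root, and $V=\mathcal C$. Counting the choice of root, $|\mathcal F|\le S\,2^{R_V}$.

These two sets $V$ are disjoint. We apply (6) to both factors and sum over the accepting orbits, which gives
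$$a(u)\le e^{\tau R}\big(S\,2^R\big)^{2\tau}a(u_m).$$
Now use (4), $R\le S/n$ and $\log S\le\log n+S/n$ to obtain
$$\frac L2\le3\tau R+2\tau\log S\le\frac{5\tau S}n+2\left(\varepsilon+\frac1n\right).$$
The last term is less than $0.15<L/4$. Hence $S\ge nL/(20\tau)$. ∎

### 5.3 Proof of the $\Omega(n+\sqrt{nb}/\varepsilon)$ bound

We use a Paninski-type perturbation within each block. As shown in [BOS22], an unrestricted machine detects the Paninski prior by watching a single pair of symbols. For an invariant machine, we can choose the perturbation so that few classes of states record its sign in a typical block. Symmetry then removes the first-order effect of that block.

Let $r=n/b$, and let $\beta\ge4$ be the largest power of two not exceeding $b$. In each block, identify $\beta$ of the symbols with the group $\Gamma=\mathbb F_2^{\log_2\beta}$. Then $\Gamma^r\le G_b$ acts by translations and fixes the other symbols.

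Choose nontrivial characters $\chi_1,\ldots,\chi_r:\Gamma\to\{\pm1\}$. For $x\in[-1,1]^r$, let $p_x$ give mass $(1+x_j\chi_j(g))/n$ to the symbol $g\in\Gamma$ of block $j$, and mass $1/n$ to every other symbol. Then
$$d_{\mathsf{TV}}(p_x,u)=\frac\beta{2n}\sum_j|x_j|.\tag{7}$$

The subgroup $N=\prod_j\ker\chi_j$ preserves every $p_x$. By (2), the $N$-orbit of $M_t$ is a Markov chain on the set $\mathcal O$ of $N$-orbits.

Let $\gamma_j$ translate block $j$ by an element on which $\chi_j=-1$. It acts on $\mathcal O$ as an involution, and it transforms $p_x$ by changing the sign of $x_j$. Let $k_j$ be the number of elements of $\mathcal O$ that it moves.

**Lemma 12.** *The characters can be chosen so that $\sum_jk_j\le2S/(\beta-1)$.*

*Proof.* The space of real functions on the states has a basis of $S$ common eigenvectors of $\Gamma^r$. Each basis vector has a character $\psi=(\psi_1,\ldots,\psi_r)$. Let $w(\psi)$ be the number of its nontrivial components.

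The functions on $\mathcal O$ are the $N$-invariant functions. They are spanned by the basis vectors with $\psi_j\in\{1,\chi_j\}$ for all $j$; call these vectors *surviving*. The $(-1)$-eigenspace of $\gamma_j$ on this span has dimension $k_j/2$. It is spanned by the surviving vectors with $\psi_j=\chi_j$. Thus $\sum_jk_j$ is twice the sum of $w(\psi)$ over the surviving vectors.

Choose the $\chi_j$ independently and uniformly among the $\beta-1$ nontrivial characters. A basis vector survives with probability $(\beta-1)^{-w(\psi)}$. Since $\beta\ge4$, we have $w(\beta-1)^{-w}\le1/(\beta-1)$ for every integer $w\ge0$. Hence $\mathbb E\sum_jk_j\le2S/(\beta-1)$. ∎

**Lemma 13.** *Fix all coordinates of $x$ except $x_j=y\in(-1,1)$, and write $\alpha(y)=a(p_x)$. Then*
$$\alpha(y)\ge\frac{\alpha(0)}{\cosh(3k_j\operatorname{artanh}y)}.$$

*Proof.* The transition matrix on $\mathcal O$ has the form $Q_y=\frac{1+y}2Q_1+\frac{1-y}2Q_{-1}$, where $Q_1$ and $Q_{-1}$ are stochastic. It satisfies
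$$Q_{-y}(\gamma_jv,\gamma_jv')=Q_y(v,v').$$
If $\gamma_j$ fixes both $v$ and $v'$, then $Q_y(v,v')$ is affine and even in $y$, so it is constant. This proves the lemma when $k_j=0$. Otherwise $k_j\ge2$. Let $W$ be the set of moved elements.

Let $\alpha_\lambda(y)$ be the acceptance probability of the stopped chain. It is even in $y$, because $\gamma_j$ preserves the initial state and the decisions.

Observe the stopped chain only at time $0$, at its visits to $W$, and at absorption. This gives a chain with $k_j+1$ transient states and two absorbing states. Each of its transition probabilities is a sum over paths whose interior avoids $W$. On such a path, only the first and last steps can depend on $y$. Using $1=\frac{1+y}2+\frac{1-y}2$, we can therefore write each transition probability as a nonnegative combination of $(1+y)^2$, $(1+y)(1-y)$ and $(1-y)^2$.

Put $D=2(k_j+1)\le3k_j$. By Lemma 6(2), there are coefficients $0\le c_i\le c_i'$ with
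$$\alpha_\lambda(y)=\frac{\sum_{i=0}^Dc_i(1+y)^i(1-y)^{D-i}}{\sum_{i=0}^Dc'_i(1+y)^i(1-y)^{D-i}}.$$
The fractions at $y$ and $-y$ are equal, so adding their numerators and adding their denominators leaves the value unchanged. Write $1\pm y=\sqrt{1-y^2}\,e^{\pm\theta}$ with $\theta=\operatorname{artanh}y$. We obtain
$$\alpha_\lambda(y)=\frac{\sum_ic_i\cosh((2i-D)\theta)}{\sum_ic'_i\cosh((2i-D)\theta)}\ge\frac{\alpha_\lambda(0)}{\cosh(D\theta)}.$$
Letting $\lambda\to0$ proves the lemma. ∎

*Proof of the lower bound in Theorem 3.* Choose the characters by Lemma 12, and let $J$ index the $\lceil r/2\rceil$ smallest values of $k_j$. Since $\beta-1\ge3b/8$, every $j\in J$ has
$$k_j\le\frac{4S}{r(\beta-1)}\le\frac{11S}n.$$

Set $x_j=8\varepsilon$ for $j\in J$, and $x_j=0$ otherwise. By (7) and $\beta>b/2$, we have $d_{\mathsf{TV}}(p_x,u)>\varepsilon$. Also, $\operatorname{artanh}(8\varepsilon)\le9\varepsilon$ because $\varepsilon\le1/16$.

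Change the coordinates in $J$ one at a time, applying Lemma 13 at each step. By (4) and $\log\cosh z\le z^2/2$,
$$\frac L2\le\sum_{j\in J}\log\cosh(27\varepsilon k_j)\le\frac r2\left(\frac{300\,\varepsilon S}n\right)^2.$$
Hence $S\ge\sqrt{nbL}/(300\varepsilon)$. The first inequality also forces $k_j\ge1$ for some $j\in J$, so $S\ge n/11$. ∎

## Appendix A. Proof of Lemma 7

Let $Y'=\max\{Y,1\}$, so that $\mathbb EY'=1+\eta$. Since $Y^k\ge(Y')^k-1$, Jensen's inequality gives $\mathbb EY^k\ge(1+\eta)^k-1$.

For the second bound, the function $\varphi(y)=y^k-1-k(y-1)$ is convex and nonnegative on $[0,\infty)$, and $\varphi(1)=0$. Hence $\varphi(Y)\ge\varphi(Y')$. Using $\mathbb EY=1$ and Jensen's inequality again,
$$\mathbb EY^k-1=\mathbb E\varphi(Y)\ge\varphi(1+\eta)\ge\binom k2\eta^2.\qquad∎$$
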